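\documentclass[a4paper,10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\dL}{d\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ctrl}{\mathit{ctrl}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\CCS}{\mathbf{CCS}}
\newcommand{\inte}{\operatorname{int}}

\title{Completeness of Parallel Composition without Communication for Polynomial Plants with Additive Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A computer-controlled system runs several controllers in parallel and promises only that each of them executes at least once every $\delta$ time units. We ask how much control power this architecture gives up. We consider polynomial plants on which the actuators act additively, and controllers that read the whole plant state exactly. We prove that every reach-avoid-stay task that open-loop inputs accomplish with a margin is also accomplished, for all small $\delta$ and under every schedule, by controllers that have no clock, do not communicate, and remember only their own output. This includes plants that admit no continuous feedback, where the controllers must agree on discrete decisions. The proof rests on a composition theorem with one local contract condition per component, which is sound and applies to exactly these tasks. For the same plants we derive an asynchronous counterpart of the theorem that asymptotic controllability implies feedback stabilization. If there are finitely many input values, each with finitely many equilibria, the controllers can be made to tolerate small sensor errors and disturbances. Counterexamples show that neither additivity nor the condition on equilibria can be omitted.
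\end{abstract}

\section{Introduction}
\label{sec:intro}

In a \emph{computer-controlled system} (CCS), programs sample a physical plant and hold their commands until they run again. Lunel, Mitsch, Boyer and Talpin~\cite{LMBT} model such systems in differential dynamic logic ($\dL$) as parallel compositions of \emph{reactive controllers}. Each controller has its own timestamp and runs at arbitrary moments, at most $\delta$ apart. Safety is inferred from component \emph{contracts} when the \emph{reactivity} $\delta$ is at most the \emph{controllability} $\Delta$ of the plant. Their components must not interfere: for instance, the guarantee of a controller may not mention the variables that the plant changes. They leave interference and richer communication to future work.

Behind both extensions lies the question of what the architecture can achieve at all. Suppose that one program with access to all actuators can control a plant. Can separate programs, one per actuator, do the same? How much must they tell each other, and can each be verified alone?

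The question is easy when a robust continuous feedback exists, since controllers that sample nearby states then compute nearly consistent commands. But obstacles and nonholonomic constraints can rule out continuous feedback~\cite{Brockett,Sontag}. Control then involves \emph{decisions}, such as passing an obstacle on the left or on the right. Two controllers that sample on different sides of a decision boundary work against each other. The scheduler chooses the sampling times, and may be able to prolong the disagreement forever, however small $\delta$ is. This does happen to the classical discontinuous feedback (Example~\ref{ex:stuck}). Controllers that do not communicate thus face a consensus problem in which the plant is their only shared object.

In this paper, we show that they can solve it, provided that the plant is polynomial, the effects of the actuators add up, and every controller reads the whole plant state. Each controller applies its best response to a minimum of polynomials, but changes its output only for a definite gain. The key observation is that the \emph{derivative} of this minimum is a potential function for the whole asynchronous system. It bounds the total number of output changes independently of $\delta$ and of the schedule. An algebraic argument then shows that disagreement occupies only $O(\delta)$ of each time unit.

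After recalling $\dL$ in Sec.~\ref{sec:dl}, we prove a composition theorem for interfering controllers in Sec.~\ref{sec:ccs} (Thm.~\ref{thm:sound}). Sec.~\ref{sec:complete} contains the main result: with exact readings, this theorem applies to precisely the tasks that are feasible in open loop with a margin, and controllers without clocks or communication suffice (Thm.~\ref{thm:complete}). We deduce an asynchronous counterpart of the stabilization theorem of Clarke, Ledyaev, Sontag and Subbotin~\cite{CLSS} (Cor.~\ref{cor:stab}) and show that additivity cannot be omitted (Prop.~\ref{prop:nonadd}). Sec.~\ref{sec:robust} treats sensor errors and disturbances. Small ones can be tolerated if there are finitely many input values, each with finitely many equilibria (Thm.~\ref{thm:robust}). Without the condition on equilibria, they can defeat even controllers with unlimited private memory (Thm.~\ref{thm:noise}).

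\section{Differential Dynamic Logic}
\label{sec:dl}

We need only the semantics of $\dL$~\cite{Platzer18}. Its \emph{hybrid programs} act on real variables. They are built from assignments $x:=\theta$, tests $?\phi$, and continuous evolutions $\{x'=\theta\ \&\ H\}$, which follow an ODE for any duration during which $H$ holds. Programs are combined by sequencing $\alpha;\beta$, choice $\alpha\cup\beta$, and finite repetition $\alpha^*$. The formula $[\alpha]\phi$ says that every run of $\alpha$ ends in a state that satisfies $\phi$. Formulas without programs belong to first-order real arithmetic, which is decidable.

The polynomials in plants, programs and contracts have rational coefficients. We write $|x|$ for the Euclidean norm and $\inte X$ for the interior of a set $X$.

\section{Computer-Controlled Systems}
\label{sec:ccs}

We keep the execution model of~\cite{LMBT} and replace its non-interference conditions by a new form of contract.

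\subsection{Modeling CCS}

\subsubsection{Plant.}
The plant has a state $x\in\R^n$ and an input $u=(u_1,\dots,u_m)$ in $U=U_1\times\dots\times U_m$. Each $U_i$ is a nonempty finite union of compact boxes with rational corners. Boxes may be points, so on/off actuators are included.

\begin{definition}[Additive Plant]
A \emph{plant} is an ODE $x'=f(x,u)$ with polynomial $f$. It is \emph{additive} if there are polynomial maps $f_0,\dots,f_m$ with
\[
 f(x,u)=f_0(x)+f_1(x,u_1)+\dots+f_m(x,u_m).
\]
\end{definition}

Every polynomial control-affine plant is additive. So is every network of plants in which each plant is driven by its own actuator and depends polynomially on the states of all the others. For a polynomial $p(x)$, we write
\[
 Dp(x,u)=\nabla p(x)\cdot f(x,u),\qquad D_ip=\nabla p\cdot f_i\quad(0\le i\le m),
\]
so that $Dp=D_0p+D_1p+\dots+D_mp$.

\begin{example}[Two Tanks]
\label{ex:tanks}
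Two reversible pumps serve one tank, and a third serves another. With levels measured from a reference height, the plant is $x_1'=u_1+u_2$, $x_2'=u_3$, where $U_i=\{-1,1\}$. We want $x_2$ to settle near $0$, and $x_1$ near either $1$ or $-1$. If the first two pumps aim at different set points, the first tank stalls.
\end{example}

\subsubsection{Controller.}
Controller $i$ owns the variable $u_i$.

\begin{definition}[Isolated Controller]
A \emph{controller} $\ctrl_i$ is a discrete program that writes only $u_i$ and private variables, keeps $u_i$ in $U_i$, and has a run from every state. It is \emph{isolated} if its effect is $u_i:=k_i(x,u_i)$ for some function $k_i$.
\end{definition}

An isolated controller reads neither the time nor any variable of another controller. Its only memory is the value that its actuator is holding, as in the water-level controller of~\cite{LMBT}. Our proofs use only the input-output relation of a controller, so they also apply to functions $k_i$ that no finite program computes.

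\subsubsection{Full system.}
The following program is the multi computer-controlled system of~\cite{LMBT}, with no evolution constraint other than the deadlines.

\begin{definition}[Computer-Controlled System]
The parallel composition of a plant and $m$ controllers with reactivity $\delta>0$ is
\[
 \CCS_\delta\doteq\Big(\big\{x'=f(x,u),\,t'=1\ \&\ \textstyle\bigwedge_i t\le\tau_i+\delta\big\}
 \cup\bigcup_i\big(?t\le\tau_i+\delta;\ \ctrl_i;\ \tau_i:=t\big)\Big)^*.
\]
Runs start in a state that satisfies $\Init\doteq(t=\tau_1=\dots=\tau_m=0\wedge u\in U)$.
\end{definition}

The initial outputs are arbitrary. The scheduler may execute controllers in any order and arbitrarily often, even several times at one instant. Its only obligation is that, for $t>\delta$, each controller executes in $[t-\delta,t]$. A run determines a continuous curve $x(t)$ and a piecewise constant input.

\begin{definition}[Task]
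A \emph{task} $(I,S,G)$ consists of a nonempty compact initial set $I$, an open safe set $S$, and an open goal $G\subseteq S$. Controllers \emph{solve} it with reactivity $\delta$ if, for some $T$, the following is valid:
\[
 \Init\wedge x\in I\ \rightarrow\ [\CCS_\delta]\big(x\in S\wedge(t\ge T\rightarrow x\in G)\big).
\]
\end{definition}

Pure safety is the case $G=S$. Our solutions keep $x$ in a compact set, so their runs can be continued for arbitrarily long times.

\subsection{Modular Verification of a CCS}

In this subsection the plant is additive.

\subsubsection{Contracts.}
A contract lists alternative plans, each measured by a polynomial. It assigns to every controller a share of the effort that each plan requires.

\begin{definition}[Contract]
A \emph{contract} consists of polynomials $V_1,\dots,V_N$ in $x$ (the \emph{pieces}), functions $g_{ij}(x)$ that are minima of finitely many polynomials (the \emph{shares}), and rationals $a<b$ and $c,\gamma>0$. Put $V=\min_jV_j$, and let $\sigma(x)$ be the least $j$ with $V_j(x)=V(x)$. The set $K=\{V\le b\}$ must be compact. The \emph{band} is $B=\{a\le V\le b\}$.

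The components \emph{satisfy} the contract if, for all $x\in B$ and $j=\sigma(x)$:
\begin{description}
\item[(P)] the plant has $D_0V_j(x)+\sum_{i=1}^m g_{ij}(x)\le-\gamma$;
\item[(C1)] every execution of $\ctrl_i$ at $x$ ends with $D_iV_j(x,u_i)\le g_{ij}(x)$;
\item[(C2)] every execution of $\ctrl_i$ at $x$ either leaves $u_i$ unchanged or lowers the value $D_iV_j(x,u_i)$ by at least $c$.
\end{description}
\end{definition}

Each condition concerns one component, and none mentions time or $\delta$. For loop-free controllers with first-order tests, all three are decidable. Outside the band the controllers are unconstrained. Note that (C1) is \emph{not} preserved by the plant: once $\sigma(x)$ changes, a held output can be as bad as possible for the new piece.

\begin{definition}[Threshold Controller]
\label{def:threshold}
Given pieces, a rational $c>0$ and a nonempty finite set $F_i\subseteq U_i$ of rational points, put $e_{ij}(x)=\min_{v\in F_i}D_iV_j(x,v)$. The \emph{threshold controller} determines $j=\sigma(x)$. If $D_iV_j(x,u_i)>e_{ij}(x)+c$, it sets $u_i$ to the first $v\in F_i$ that attains $e_{ij}(x)$. Otherwise it keeps $u_i$.
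\end{definition}

This is an isolated, loop-free program. It satisfies (C1) and (C2) with $g_{ij}=e_{ij}+c$. Let $F=F_1\times\dots\times F_m$. By additivity, (P) then reads
\begin{equation}
\label{eq:plant}
 \min_{v\in F}DV_j(x,v)+mc\le-\gamma.
\end{equation}

\begin{example}[Contract for the Two Tanks]
\label{ex:contract}
Take $V_1=(x_1-1)^2+2x_2^2$ and $V_2=(x_1+1)^2+x_2^2$, and $F_i=U_i$. Then $\min_vDV_j\le-2\sqrt{V_j}$ for both pieces. Hence \eqref{eq:plant} holds with $a=1/4$, $b=2$, $c=1/6$ and $\gamma=1/2$.
\end{example}

\subsubsection{Full system.}
Fix a contract that the components satisfy. Let $M$ bound all $|DV_j|$ on $K\times U$. Choose $L$ such that the functions
\[
 t\mapsto DV_j(x(t),v),\qquad t\mapsto D_iV_j(x(t),v_i),\qquad t\mapsto g_{ij}(x(t))
\]
are $L$-Lipschitz for every fixed $v\in U$ and every curve $x(t)$ in $K$ of speed at most $1+\max_{K\times U}|f|$. The first lemma holds whatever the scheduler does.

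\begin{lemma}[Few Changes]
\label{lem:changes}
If a run stays in $B$ during $[s,s']$, where $s'-s\le1$, then at most $(2M+L)/c$ executions in $[s,s']$ change an output.
\end{lemma}

\begin{proof}
List these executions in order, at times $t_1\le\dots\le t_J$. Let $u^{\nu-1}$ and $u^\nu$ be the inputs before and after the $\nu$-th one, and let $j_\nu=\sigma(x(t_\nu))$. Put
\[
 \Phi_\nu^-=DV_{j_\nu}(x(t_\nu),u^{\nu-1}),\qquad \Phi_\nu^+=DV_{j_\nu}(x(t_\nu),u^{\nu}).
\]
An execution of $\ctrl_i$ affects only the summand $D_iV_{j_\nu}$, so (C2) gives $\Phi_\nu^+\le\Phi_\nu^--c$. We claim that
\begin{equation}
\label{eq:mono}
 \Phi_{\nu+1}^-\le\Phi_\nu^++L(t_{\nu+1}-t_\nu).
\end{equation}
If $t_{\nu+1}=t_\nu$, the two sides are equal. Otherwise, write $j=j_\nu$ and $k=j_{\nu+1}$. The function $V_k(x(t))-V_j(x(t))$ is nonnegative at $t_\nu$ and nonpositive at $t_{\nu+1}$, and the input in between is $u^\nu$. By the mean value theorem, some intermediate time $\xi$ has
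\[
 DV_k(x(\xi),u^\nu)\le DV_j(x(\xi),u^\nu).
\]
The left side is at least $\Phi^-_{\nu+1}-L(t_{\nu+1}-\xi)$, and the right side is at most $\Phi^+_\nu+L(\xi-t_\nu)$. This proves \eqref{eq:mono}. Summing gives $-M\le\Phi_J^+\le\Phi_1^--cJ+L\le M-cJ+L$.
\qed
\end{proof}

The second lemma is a standard consequence of the ascending chain condition (compare~\cite{NY,PT}) and de la Vall\'ee Poussin's bound on zeros~\cite{VP}.

\begin{lemma}[Few Crossings]
\label{lem:cross}
One can compute an integer $Z$ with the following property. If a solution with constant input stays in $K$ during an interval of length at most $1$, then $\sigma(x(t))$ is locally constant on that interval except at $Z$ or fewer times.
\end{lemma}

\begin{proof}
Let $h=V_j-V_k$. Form the iterated derivatives $D^ph\in\mathbb{Q}[x,u]$, treating $u$ as a constant. By Hilbert's basis theorem, there are $r\ge1$ and polynomials $q_p$ with $D^rh=\sum_{p<r}q_pD^ph$. Gr\"obner bases find them. Choose $Q\ge\sum_p\max_{K\times U}|q_p|$ and $\varepsilon\in(0,1]$ with $Q\varepsilon<1$.

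Suppose that $y(t)=h(x(t))$ has $r$ distinct zeros in an interval of length at most $\varepsilon$. By Rolle's theorem, each $y^{(p)}$ with $p<r$ has a zero there. In the supremum norm on that interval, $\|y^{(p)}\|\le\varepsilon\|y^{(p+1)}\|$, and hence $\|y^{(p)}\|\le\varepsilon\|y^{(r)}\|$. Therefore $\|y^{(r)}\|\le Q\varepsilon\|y^{(r)}\|$, which forces $y^{(r)}=0$ and then $y=0$.

So on each sufficiently short interval, every difference of pieces vanishes identically or has a bounded number of zeros. The signs of the differences determine $\sigma$. Subdividing the given interval proves the lemma.
\qed
\end{proof}

\begin{theorem}[Safe Composition of Interfering Controllers]
\label{thm:sound}
Let an additive plant and its controllers satisfy a contract. There is a constant $C$, computable from the plant and the contract alone, with the following property. If $C\delta\le\gamma/2$, then every run of $\CCS_\delta$ with $\max\{a,V(x(0))\}+C\delta<b$ satisfies, at all times,
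\begin{equation}
\label{eq:bound}
 V(x(t))\le\max\{a,\ V(x(0))-\gamma t/2\}+C\delta.
\end{equation}
\end{theorem}

\begin{proof}
Put $J=\lfloor(2M+L)/c\rfloor$ and $C=2mL+(M+\gamma)(J+1)(Z+1)$.
\begin{description}
\item[Short intervals]
We first show that if the run stays in $B$ during $[s,s']$ and $s'-s\le1$, then
\begin{equation}
\label{eq:short}
 V(x(s'))-V(x(s))\le-\gamma(s'-s)+C\delta.
\end{equation}
By Lemma~\ref{lem:changes}, the interval splits into at most $J+1$ parts with constant input. Let $E$ consist of their left endpoints and their exceptional times from Lemma~\ref{lem:cross}. Then $s\in E$ and $|E|\le(J+1)(Z+1)$. Call $t\in(s,s')$ \emph{good} if $[t-\delta,t]$ misses $E$. The other times have total length at most $|E|\delta$.

Let $t$ be good. Then $t-\delta>s$, and both the input $u$ and the index $j=\sigma(x(\cdot))$ are constant on $[t-\delta,t]$ and near $t$. Every controller executes in $[t-\delta,t]$, so all of them have responded to the same piece $j$. By (C1),
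\[
 D_iV_j(x(t),u_i)\le g_{ij}(x(t))+2L\delta\qquad(1\le i\le m).
\]
With (P), the derivative of $V(x(\cdot))$ at $t$ is at most $-\gamma+2mL\delta$. Since $V(x(\cdot))$ is $M$-Lipschitz, integration gives \eqref{eq:short}.

\item[Long intervals]
Any interval $[s,s']$ spent in $B$ splits into at most $1+s'-s$ short ones. As $C\delta\le\gamma/2$, we obtain $V(x(s'))-V(x(s))\le-\gamma(s'-s)/2+C\delta$.

\item[Whole runs]
Suppose that the run stays in $K$ during $[0,t]$. If $V(x(t))\le a$, then \eqref{eq:bound} holds. Otherwise let $s$ be the last time before $t$ with $V(x(s))=a$, or $s=0$ if there is none. The run is in $B$ during $[s,t]$, so \eqref{eq:bound} holds again. Its right side is less than $b$. Thus there is no first time at which $V$ reaches $b$, and the run never leaves $K$.
\qed
\end{description}
\end{proof}

\begin{example}[The Threshold Is Needed]
\label{ex:stuck}
Set $c=0$ in Example~\ref{ex:contract}. The controllers now minimize $DV_{\sigma(x)}$ exactly, as in the classical feedback of~\cite{KS,CLSS}. For any $\delta\le1$, start at $x=(\delta^2/32,0)$ with $u=(1,-1,1)$. Execute controller~1 at the multiples of $\delta$, and controllers~2 and~3 at the odd multiples of $\delta/2$.

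Controller~3 makes $x_2$ oscillate between $\pm\delta/2$, and $V_1-V_2=x_2^2-\delta^2/8$. Controller~1 always reads $x_2=0$, selects $V_1$, and keeps filling. Controller~2 always reads $|x_2|=\delta/2$, selects $V_2$, and keeps draining. The level $x_1$ never moves.
\end{example}

\paragraph{Outlook.}
Thm.~\ref{thm:sound} yields a controllability bound from untimed, local conditions. Next we determine the tasks for which these conditions can be met.

\section{Completeness of Parallel Composition}
\label{sec:complete}

\subsection{Feasible Tasks}

Our benchmark is an ideal operator who knows the initial state and moves all actuators at once. A point can be \emph{steered into $Y$ within $O$} if some measurable input leads from it to $Y$ in positive time, along a solution that stays in $O$. For open $Y$ and $O$, the input can be taken piecewise constant, by $L^1$ approximation.

\begin{definition}[Feasibility with a Margin]
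A task $(I,S,G)$ is \emph{feasible with a margin}, or \emph{feasible} for short, if there is a compact set $X$ such that every point of $I$ can be steered into $\inte X$ within $S$, and every point of $X$ can be steered into $\inte X$ within $G$.
\end{definition}

The margin is the return to the \emph{interior} of $X$. The definition involves no feedback, sampling or Lyapunov function. It covers every safety task that some causal controller enforces, inside a compact subset of $S$, against all small additive disturbances. To see this, apply the next proposition to the set $R$ of states that the disturbed closed loop reaches.

\begin{proposition}[Robust Safety Implies Feasibility]
Let $R\supseteq I$ have compact closure contained in $S$, and let $\eta>0$. Suppose that for every $y\in R$ and every constant $d$ with $|d|\le\eta$, some input keeps the solution of $z'=f(z,u)+d$, $z(0)=y$, in $R$ for one time unit. Then $(I,S,S)$ is feasible.
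\end{proposition}

\begin{proof}
Let $S$ contain the closed $\rho_0$-neighborhood of $R$, and let $\Lambda$ be a Lipschitz constant of $f$ in $x$ on that neighborhood. Choose $\rho>0$ so small that $T=2\rho/\eta$ satisfies $T\le1$, $2\rho e^{\Lambda T}<\rho_0$ and $2\Lambda Te^{\Lambda T}<1$. Let $X\supseteq I$ be the closed $\rho$-neighborhood of $R$.

Given $p\in X$, take $y\in R$ with $|p-y|<2\rho$, and put $d=(p-y)/T$. Apply the input given for $y$ and $d$ to the undisturbed plant, starting at $p$. Then
\[
 x(t)-z(t)=(1-t/T)(p-y)+\int_0^t\big(f(x,u)-f(z,u)\big).
\]
Gronwall's inequality gives $|x-z|\le2\rho e^{\Lambda T}<\rho_0$ on $[0,T]$, so $x$ stays in $S$. Moreover $|x(T)-z(T)|\le2\rho\Lambda Te^{\Lambda T}<\rho$, so $x(T)\in\inte X$.
\qed
\end{proof}

\subsection{Parallel Composition of Isolated Controllers}

\paragraph{Modeling.}
We obtain the pieces by placing paraboloids along open-loop solutions. This is a form of the extremal aiming of Krasovskii and Subbotin~\cite{KS}, and related constructions appear in~\cite{CLSS,AB,Rifford}. We prove the version that we need.

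\begin{lemma}[Pieces from Solutions]
\label{lem:pieces}
Let $A\neq\emptyset$ and $X$ be compact, let $O$ be open, and let $b\ge1$. Suppose that every point of $A$ can be steered into $\inte X$ within $O$. Then there are finitely many polynomials $W_j=\lambda_j|x-y_j|^2+\theta_j$ with $\lambda_j>0$ and $\theta_j\ge0$, finite sets $F_i\subseteq U_i$ of rational points, and a rational $\gamma_0>0$ such that $W=\min_jW_j$ satisfies:
\begin{enumerate}
\item $W<1$ on $A$;
\item $\{W\le b\}\subseteq O$;
\item if $x\notin\inte X$ and $W_j(x)=W(x)\le b$, then $\min_{v\in F}DW_j(x,v)\le-\gamma_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuous dependence and compactness, $A$ is a finite union of compact sets $A_k$, each steered into $\inte X$ within $O$ by one piecewise constant input of some duration $T_k$. Put $T=\max_kT_k$. Let $\Omega$ be the set of pairs $(y,r)$ such that one of these solutions is at $y$ with time $r$ left to run. This set is compact. So there is $\rho>0$ such that, for all $(y,r)\in\Omega$, the closed $\rho$-ball around $y$ lies in $O$, and lies in $\inte X$ if $r=0$. Let $\Lambda$ be a Lipschitz constant of $f$ in $x$ on all these balls. Define
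\[
 P_{y,r}(x)=\lambda(r)|x-y|^2+\frac r{2T},\qquad \lambda(r)=\frac b{\rho^2}e^{2\Lambda r},\qquad P=\min_{(y,r)\in\Omega}P_{y,r}.
\]
Then $P\le1/2$ on $A$. Also $P_{y,r}(x)\le b$ implies $|x-y|\le\rho$, so $\{P\le b\}\subseteq O$.

Let $x\notin\inte X$ and $P_{y,r}(x)=P(x)\le b$. Then $r>0$ by the choice of $\rho$. The solution through $y$ therefore continues as $z(s)$, under some constant input $v$, with $(z(s),r-s)\in\Omega$ for small $s\ge0$. The function $s\mapsto P_{z(s),r-s}(x)$ is minimal at $s=0$, so its right derivative there is nonnegative:
\[
 -2\Lambda\lambda(r)|x-y|^2-2\lambda(r)(x-y)\cdot f(y,v)-\frac1{2T}\ge0.
\]
Since $|f(x,v)-f(y,v)|\le\Lambda|x-y|$, it follows that
\begin{equation}
\label{eq:aim}
 DP_{y,r}(x,v)=2\lambda(r)(x-y)\cdot f(x,v)\le-\frac1{2T}.
\end{equation}

It remains to pass to finite rational data. Take finite sets of rational triples $(\lambda,y,\theta)$ with $\lambda>0$ and $\theta\ge0$ that converge, in Hausdorff distance, to the compact set of parameters of the $P_{y,r}$. Take finite rational sets $F_i\subseteq U_i$ that converge to $U_i$, and fix a rational $\gamma_0\in(0,1/(2T))$. The resulting minima $W$ converge to $P$ locally uniformly, and their sets $\{W\le b\}$ are uniformly bounded. So item~1 holds eventually.

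If item~2 failed infinitely often, a limit of witnesses would be a point $x\notin O$ with $P(x)\le b$, which is impossible. If item~3 failed infinitely often, a limit would give $x\notin\inte X$ and $(y,r)\in\Omega$ with $P_{y,r}(x)=P(x)\le b$ and $DP_{y,r}(x,v)\ge-\gamma_0$ for all $v\in U$. This contradicts \eqref{eq:aim}.
\qed
\end{proof}

\paragraph{Modular verification.}
A contract \emph{fits} a task $(I,S,G)$ if $I\subseteq\{V<b\}$, $\{V\le b\}\subseteq S$ and $\{V\le a\}\subseteq G$.

\begin{theorem}[Completeness of Parallel Composition]
\label{thm:complete}
For an additive plant and a task, the following are equivalent.
\begin{enumerate}
\item The task is feasible with a margin.
\item Some fitting contract with quadratic pieces is satisfied by the plant and by threshold controllers.
\item Some fitting contract is satisfied by the plant and by some controllers.
\end{enumerate}
For controllers as in 2 or 3, there is $\Delta>0$ such that they solve the task with every reactivity $\delta\le\Delta$. In particular, every feasible task is solved, for all small $\delta$, by isolated, loop-free controllers that do not depend on $\delta$.
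\end{theorem}

\begin{proof}
Assume 1, with witness $X$. Apply Lemma~\ref{lem:pieces} twice with $b=4$: to $A=X$, $O=G$, giving $W$, and to $A=I$, $O=S$, giving $W'$. Unite the two choices of each $F_i$, and take the smaller $\gamma_0$. Let the pieces be all $W_j$ and all $2+W'_j$, so that $V=\min\{W,2+W'\}$. Then $\{V\le4\}$ is compact, and
\begin{equation}
\label{eq:levels}
 X\subseteq\{V<1\},\quad \{V<2\}\subseteq G,\quad I\subseteq\{V<3\},\quad\{V\le4\}\subseteq S.
\end{equation}
A piece that attains $V(x)$ is also minimal in its own family. Hence
\begin{equation}
\label{eq:descent}
 \min_{v\in F}DV_j(x,v)\le-\gamma_0\quad\text{whenever } x\notin\inte X \text{ and } V_j(x)=V(x)\le4.
\end{equation}
Take $a=1$, $b=4$, $c=\gamma_0/(2m)$ and $\gamma=\gamma_0/2$. By \eqref{eq:levels}, the contract fits and its band misses $X$. So \eqref{eq:descent} gives \eqref{eq:plant}. This proves 2, which implies 3.

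Assume 3. By compactness, there is $\varepsilon>0$ with $a+2\varepsilon\le b$, $I\subseteq\{V\le b-\varepsilon\}$ and $\{V\le a+2\varepsilon\}\subseteq G$. Put $\Delta=\min\{\gamma,\varepsilon\}/(2C)$. For $\delta\le\Delta$, Thm.~\ref{thm:sound} shows that runs from $I$ stay in $K\subseteq S$, and have $V\le a+\varepsilon/2$ from time $2(b-a)/\gamma$ on. So the controllers solve the task. Likewise, runs from $X=\{V\le a+\varepsilon\}$ stay in $G$ and eventually have $V\le a+\varepsilon/2$. The inputs of such runs steer $I$ and $X$ into $\inte X$ as required, which proves 1.
\qed
\end{proof}

If $I$, $S$ and $G$ are given by formulas of real arithmetic, the theorem yields a synthesis procedure. Enumerate all rational data for a contract as in item~2, and decide \eqref{eq:plant} and the three inclusions. The search halts exactly on the feasible tasks, and it returns controllers together with a valid $\Delta$.

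\subsection{Parallel Composition for Stabilization}

A plant is \emph{asymptotically controllable} if there is a nondecreasing function $\theta$, with $\theta(r)\to0$ as $r\to0$, such that every point of norm at most $r$ has an input whose solution tends to $0$ and has norm at most $\theta(r)$ throughout. By~\cite{CLSS}, such a plant is stabilized by a single sampled controller that sets all inputs at once. We obtain the same notion of stability with independent sampling. The controllers below distinguish countably many cases, so they are functions and not finite programs.

\begin{corollary}[Asynchronous Stabilization]
\label{cor:stab}
For every asymptotically controllable additive plant, there are isolated controllers and a function $\Theta$, with $\Theta(R)\to0$ as $R\to0$, such that the following holds. For all $0<r<R$ there are $\Delta,T>0$ such that, for $\delta\le\Delta$, every run of $\CCS_\delta$ with $|x(0)|\le R$ satisfies $|x(t)|\le\Theta(R)$ for all $t$, and $|x(t)|\le r$ for $t\ge T$.
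\end{corollary}

\begin{proof}
Choose strictly increasing radii $(r_\ell)_{\ell\in\mathbb Z}$, with limits $0$ and $\infty$, such that $\theta(r_\ell)<r_{\ell+1}$. Let $X_\ell$ be the closed ball of radius $r_\ell$ around $0$. Choose strictly increasing rationals $(o_\ell)_{\ell\in\mathbb Z}$ with limits $0$ and $1$, and put $s_\ell=o_{\ell+1}-o_\ell$. Apply Lemma~\ref{lem:pieces} with $A=X_\ell$, $X=X_{\ell-1}$, $O=\inte X_{\ell+1}$ and $b=1/s_\ell$. Call the polynomials $o_\ell+s_\ell W_j$ the pieces of \emph{level} $\ell$. They are at least $o_\ell$ everywhere and exceed $1$ outside $X_{\ell+1}$. Their minimum is less than $o_{\ell+1}$ on $X_\ell$.

At any $x\ne0$, therefore, only finitely many levels compete for the minimum of all pieces, and this minimum is attained and less than $1$. If a piece of level $\ell$ attains it, then $x\notin X_{\ell-1}$. By the lemma, its derivative under some input in the set $F$ of that level is at most $-\gamma_\ell$, where the rational $\gamma_\ell>0$ depends only on $\ell$. Order the pieces by level and index. Let each controller act as in Def.~\ref{def:threshold}, using the set $F_i$ and the threshold $c_\ell=\gamma_\ell/(2m)$ of the level of the selected piece. At $x=0$ it keeps its output.

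Given $r<R$, let $q$ be least with $r_{q-2}\ge R$, put $\Theta(R)=r_q$, and choose $p$ with $r_{p+1}\le r$. Let $V$ be the minimum of the pieces of levels $p-1,\dots,q$, and let $a=o_p$ and $b=o_q$. The band misses $X_{p-1}$. On the band, the omitted lower levels thus exceed $1$, and the omitted higher levels exceed $b$. So the controllers select the piece $\sigma(x)$ of this finite family there. The contract is satisfied with shares $e_{ij}+c_\ell$, with $c$ the least $c_\ell$, and with $\gamma$ the least $\gamma_\ell/2$ over these levels.

Initially $V<o_{q-1}$. For small $\delta$, Thm.~\ref{thm:sound} gives $V<o_q$ always, and $V<o_{p+1}$ from time $2/\gamma$ on. Finally, $V(x)<o_\ell$ implies $x\in X_\ell$, which yields both bounds.
\qed
\end{proof}

\subsection{Plants That Are Not Additive}

Every plant is additive when all inputs are given to one controller. By Thm.~\ref{thm:complete}, a single controller therefore solves every feasible task. Two isolated controllers may not.

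\begin{proposition}[Additivity Cannot Be Omitted]
\label{prop:nonadd}
There are a planar plant with $U_1=U_2=\{0,1\}$ and a feasible task that no pair of isolated controllers solves, for any $\delta>0$.
\end{proposition}

\begin{proof}
Take
\[
 x_1'=(1-u_1)(1-u_2)-(u_1-u_2)^2,\qquad x_2'=u_1u_2(1-x_2).
\]
The input $(0,0)$ moves the state right at unit speed, unequal inputs move it left at unit speed, and $(1,1)$ moves only $x_2$, towards $1$. Let $I=\{(0,0)\}$, $S=\{x_1>\frac12\}\cup\{x_2<\frac12\}$ and $G=\{x_1>\frac12,\ x_2>\frac12\}$. The task is feasible with $X=[0.9,1.1]^2$: move to $x_1=1$, then apply $(1,1)$.

Fix isolated controllers and $\delta$. Call a point $x$ \emph{quiet} if $k_1(x,0)=k_2(x,0)=0$. At each multiple of $\delta/2$, execute both controllers once, with one exception. If $x_1>0$, $u=(0,0)$ and $x$ is not quiet, execute just one controller, chosen so that it switches to $1$. Two consecutive instants are never both exceptional, so this schedule meets the deadlines. At these instants, $x_1$ is a multiple of $\delta/2$.

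Consider an excursion into $\{x_1>0\}$. It begins with $u=(0,0)$ on some horizontal line. At quiet points an output $0$ stays $0$, so $(1,1)$ cannot arise there. The first grid point of the line with $x_1>0$ that is not quiet is reached only from the left, with $u=(0,0)$, and the schedule then turns the state back. Hence $x_2$ is constant during the excursion. So if the run ever reaches $x_2=\frac12$, it does so with $x_1\le0$, outside $S$. Otherwise it never enters $G$.
\qed
\end{proof}

\paragraph{Outlook.}
So far, agreement has relied on all controllers seeing the same decision boundaries exactly. We now examine when exact readings can be given up.

\section{Parallel Composition under Perturbations}
\label{sec:robust}

\paragraph{Modeling.}
In an \emph{$\eta$-perturbed run}, the plant follows $x'=f(x,u)+d(t)$ for a measurable $d$ with $|d|\le\eta$. Each execution reads a point $\hat x$ with $|\hat x-x|\le\eta$ in place of $x$. The errors of different executions are unrelated. A slightly outdated reading is such an error, so this model also covers short computation times.

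\paragraph{Modular verification.}
We let the controllers hold their outputs near decision boundaries, and we move the boundaries so that no held input can follow one.

\begin{theorem}[Robust Composition]
\label{thm:robust}
Let a task $(I,S,G)$ be feasible for an additive plant. Suppose that $U$ is finite and that $f(\cdot,u)$ has finitely many zeros in $S$ for each $u\in U$. Then there are isolated, loop-free controllers and $\Delta,\eta,T>0$ such that, for $\delta\le\Delta$, every $\eta$-perturbed run from $I$ stays in $S$ and is in $G$ from time $T$ on.
\end{theorem}

\begin{proof}
Start from pieces that satisfy \eqref{eq:levels} and \eqref{eq:descent} with $F=U$, and keep $a=1$ and $b=4$. A \emph{difference} is a polynomial $V_j-V_k$ with $j\neq k$.
\begin{description}
\item[General position]
Add to each piece a nonnegative polynomial of degree at most $2n$ with small coefficients. The sublevel sets of $V$ can only shrink, and \eqref{eq:levels} persists because $X$ and $I$ are compact. After halving $\gamma_0$, so does \eqref{eq:descent}, by the limit argument of Lemma~\ref{lem:pieces}. The admissible perturbations have nonempty interior, since $(1+|x|^2)^n$ is interior to the cone of nonnegative polynomials of degree at most $2n$.

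Fix $u\in U$ and $x$ with $f(x,u)\ne0$. The linear map $p\mapsto(D^rp(x,u))_{0\le r\le n}$, on real polynomials of degree at most $2n$, is onto $\R^{n+1}$. Indeed, if $l$ is affine with $l(x)=0$ and $Dl(x,u)=1$, then the images of $1,l,\dots,l^n$ form a triangular matrix with nonzero diagonal. So for a difference $h$, the equations $h=Dh=\dots=D^nh=0$ at $(x,u)$ are $n+1$ independent affine conditions on the perturbation. As $x$ ranges over only $n$ dimensions, the perturbations that meet them at some such $x$ form a semialgebraic set of positive codimension. The same holds for those that make $h$ vanish at one of the finitely many zeros of $f(\cdot,u)$ in $S$.

Choose a rational admissible perturbation outside all these sets. Then no difference vanishes on a time interval along an undisturbed solution in $K$ with constant input. By analyticity, its zeros along such a solution are isolated.

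\item[Time near the boundaries]
Let $R_w$ be the set of points at which some difference has absolute value at most $w$. We claim that for each $\mu>0$ there is a rational $w>0$ with the following property. If a solution with constant input and $|d|\le w$ stays in $K$ for at most one time unit, it spends time at most $\mu$ in $R_w$.

Otherwise take counterexamples with $w\to0$, all starting at time $0$. Along a subsequence they have the same input, their initial points and durations converge, and one difference $h$ satisfies $|h|\le w$ on a set of times of measure at least $\mu/N^2$. They converge to an undisturbed solution in $K$. The times that lie in infinitely many of these sets have measure at least $\mu/N^2$, and $h$ vanishes along the limit at those times. This contradicts the previous step.

\item[Controllers]
Put $c=\gamma_0/(4m)$, take $M$ and $L$ for the perturbed pieces with shares $e_{ij}+c$, and let $H$ bound all $|\nabla V_j|$ on $K$. Put
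\[
 J=4(2M+L)/c,\qquad M'=M+H+\gamma_0,\qquad\kappa=\min\{\gamma_0/4,1/2\}.
\]
Choose $\mu>0$ with $M'(J+1)\mu\le\kappa/2$, and take $w$ from the claim. Controller $i$ keeps its output if $\hat x\in R_{w/3}$. Otherwise it acts as the threshold controller at $\hat x$. Choose $\eta\le\min\{1,w\}$ and $\Delta$ so small that:
\begin{itemize}
\item replacing $x\in K$ by $\hat x$ changes each difference by less than $w/3$, and each $D_iV_j(\cdot,v)$ by at most $c/4$;
\item along perturbed solutions in $K$, each difference changes by less than $w/3$ in time $\Delta$;
\item $2H\eta\le c/4$, \ $2mL\Delta+H\eta\le\gamma_0/8$, \ and $M'\Delta\le\kappa/2$.
\end{itemize}

\item[Few changes]
Let a perturbed run stay in $B$ during $[s,s']$, with $s'-s\le1$. An output changes only if $\hat x\notin R_{w/3}$. In that case $\sigma(\hat x)=\sigma(x)$, and the change lowers the true value of $D_iV_{\sigma(x)}$ by at least $c/2$. Now repeat the proof of Lemma~\ref{lem:changes}. The function $V_k(x(t))-V_j(x(t))$ is absolutely continuous with a nonpositive increment, so its derivative is nonpositive at some time $\xi$ at which the perturbed ODE holds. This gives \eqref{eq:mono} with an extra term $2H\eta\le c/4$. Hence at most $J$ changes occur, and the run spends time at most $(J+1)\mu$ in $R_w$.

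\item[Descent]
Let $t\in(s+\delta,s')$ and $x(t)\notin R_w$. At the last execution of each controller, every difference had the same sign at $\hat x$ as at $x(t)$, and absolute value above $w/3$. So every controller applied the threshold rule with $j=\sigma(x(t))$, and
\[
 D_iV_j(x(t),u_i)\le e_{ij}(x(t))+3c/2+2L\delta.
\]
By \eqref{eq:descent}, at almost every such $t$ the derivative of $V(x(\cdot))$ is at most
\[
 -\gamma_0+3\gamma_0/8+2mL\delta+H\eta\le-\gamma_0/2.
\]
The remaining times have measure at most $\delta+(J+1)\mu$, and there the derivative is at most $M+H$. This proves \eqref{eq:short} with $\gamma=\gamma_0/2$ and with $\kappa$ in place of $C\delta$. The rest of the proof of Thm.~\ref{thm:sound} gives $V(x(t))\le\max\{1,3-\gamma_0t/4\}+1/2$ for runs from $I$. By \eqref{eq:levels}, the theorem holds with $T=8/\gamma_0$.
\qed
\end{description}
\end{proof}

\begin{example}[Nonholonomic Integrator]
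No continuous state feedback asymptotically stabilizes $x_1'=u_1$, $x_2'=u_2$, $x_3'=x_1u_2-x_2u_1$~\cite{Brockett}. This plant is small-time locally controllable and globally controllable with inputs in $[-1,1]^2$, and inputs in $\{-1,1\}^2$ approximate its solutions. So with $U_i=\{-1,1\}$ and $S=\R^3$, every task whose goal is a neighborhood of the origin is feasible. No input has an equilibrium. By Thm.~\ref{thm:robust}, two isolated controllers with one bit of memory each solve the task despite small perturbations.
\end{example}

For finite $U$, a common periodic signal removes the condition on equilibria. Append to the plant an oscillator with an attracting limit cycle, which all controllers can read, and restrict the task to an annulus around the cycle. The task stays feasible, and no equilibria remain. Without such a signal, the condition matters. The proof below is a connectivity argument of the kind used for consensus~\cite{FLP} and arbitration~\cite{Lamport}.

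\begin{theorem}[Sensor Errors Can Prevent Agreement]
\label{thm:noise}
There are an additive planar plant with $U_1=U_2=\{-1,1\}$ and a feasible task with the following property. Let the controllers be arbitrary deterministic machines, with unlimited private memory, whose only input at an execution is the reading $\hat x$. For all $\delta,\eta>0$, some $\eta$-perturbed run from $I$ with $d=0$ either leaves $S$ or continues for all time without entering $G$.
\end{theorem}

\begin{proof}
Take $x'=(u_1+u_2)\,(1-x_1^2,\,-x_1x_2)$, with
\[
 I=\{0\}\times[-1,1],\qquad S=\R^2\setminus\{\pm(\tfrac35,\tfrac45)\},\qquad G=\{|x_1|>\tfrac45\}.
\]
From $(0,y)$ the state moves on the curve $\varphi_y(s)=(\tanh s,\,y/\cosh s)$, with $s'=u_1+u_2$. The two forbidden points are $\varphi_1(\ln2)$ and $\varphi_{-1}(-\ln2)$, so each curve is free in at least one direction. Let $X$ consist of the closed discs of radius $1/10$ around $(\pm1,0)$. In these discs, the inputs $\pm(1,1)$ respectively move the state towards the center. Hence the task is feasible.

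Choose $-1=y_0<\dots<y_q=1$ with gaps at most $\eta$. For each pair $(j,k)$ with $|j-k|\le1$, we build a run that starts at $(0,y_j)$. In it, controller~1 reads $\varphi_{y_j}(s)$ and controller~2 reads $\varphi_{y_k}(s)$, so the errors are at most $\eta$. We build these runs together, in rounds of length $\delta$, and maintain two properties. All runs have the same value of $s$, and the state of each controller depends only on the index of the curve it reads.

At the start of a round, let $O_{ij}\ne\emptyset$ be the set of values that controller $i$, reading curve $j$, would output infinitely often if it were executed repeatedly on its present reading. There are two cases.
\begin{enumerate}
\item Some $v\in O_{1j}$ has $-v\in O_{2k}$, where $|j-k|\le1$. Continue only the run $(j,k)$. In every round, execute each controller at least once, until the outputs are $v$ and $-v$. The plant then rests forever.
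\item Otherwise, the pairs with $j=k$ show that $O_{1j}=O_{2j}$ is a singleton. The adjacent pairs show that it is the same singleton $\{v\}$ for all $j$. In every run, execute each controller at least once, until it first outputs $v$, and let time $\delta$ pass. Both properties are maintained.
\end{enumerate}
If the common value $|s|$ ever reaches $\ln2$, then run $(0,0)$ or run $(q,q)$ leaves $S$. Otherwise some run has $|x_1|<3/5$ for all time.
\qed
\end{proof}

\section{Related Work}

The execution model is due to Lunel et al.~\cite{LMBT} and builds on~\cite{LBT}. These papers and that of M\"uller et al.~\cite{Muller} give sufficient conditions for composing verified components. Brieger et al.~\cite{Brieger} give a relatively complete calculus for communicating hybrid programs, and completeness results for robust properties in $\dL$ appear in~\cite{AP,PQ}. Those results concern proofs about a given system. Thm.~\ref{thm:complete} concerns the \emph{existence} of a parallel implementation with a modular proof. It does not say that every safe CCS satisfies one of our contracts.

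The closest result in control theory is that of Clarke et al.~\cite{CLSS}; see~\cite{Sontag} for a survey. It covers more general plants than Cor.~\ref{cor:stab} and uses feedback without memory, but all inputs are computed from one sample. Example~\ref{ex:stuck} shows that pointwise minimization can fail once sampling is split. Rifford~\cite{Rifford} studies feedback from semiconcave Lyapunov functions, of which minima of polynomials are an instance, and shows that the singular set can be made repulsive for control-affine plants. Inequality~\eqref{eq:mono} exploits the same concavity. Counting improvements by a potential is familiar from potential games~\cite{MS} and hysteresis switching~\cite{MMG}. What is new here, to our knowledge, is that the derivative of $V$ remains such a potential when independent controllers respond to different pieces at adversarial times.

Feedback without memory tolerates measurement errors only if a smooth control Lyapunov function exists~\cite{LS}. Hybrid feedback overcomes this with a logic variable that is switched with hysteresis~\cite{Prieur,PGT,CSS}. All actuators use that one variable, and private copies of it could disagree inside the hysteresis region. Our controllers store no decision, and apply hysteresis only to their own outputs.

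Networked and asynchronous implementations~\cite{NT,MC} start from a feedback that is already robust to sampling errors, and so do not address the obstruction above. Coordination without communication has been studied for particular avoidance problems, in air traffic~\cite{NM} and in robot navigation~\cite{SSL}. We know of no earlier converse theorem that produces asynchronous, non-communicating controllers from open-loop controllability alone.

\section{Conclusion}

For additive polynomial plants whose state is read exactly, the parallel composition of sufficiently fast reactive controllers solves every task that is feasible with a margin. It needs no messages, no clock, and no memory beyond the held outputs. The resulting system is verified component by component, through decidable conditions that do not mention reactivity. Small perturbations can be tolerated when there are finitely many input values, each with finitely many equilibria. Neither additivity nor the condition on equilibria can simply be dropped.

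Several questions remain. The number of pieces may be large and the computed $\Delta$ small, and we do not know how the best $\Delta$ depends on the number of controllers. Our controllers read the whole plant state, so partial observation is not covered. We also do not know whether, with exact readings, the dependence on the held output can be removed. Finally, our proof of Thm.~\ref{thm:sound} is semantic. Deriving it in the $\dL$ calculus would make it available as a tactic in a theorem prover.

\begin{thebibliography}{99}

\bibitem{AP}
N.~Abou El Wafa and A.~Platzer. Complete robust hybrid systems reachability. arXiv:2602.22853, 2026.

\bibitem{AB}
F.~Ancona and A.~Bressan. Patchy vector fields and asymptotic stabilization. \emph{ESAIM Control Optim. Calc. Var.}, 4:445--471, 1999.

\bibitem{Brieger}
M.~Brieger, S.~Mitsch, and A.~Platzer. Complete dynamic logic of communicating hybrid programs. arXiv preprint, 2024.

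\bibitem{Brockett}
R.~W. Brockett. Asymptotic stability and feedback stabilization. In \emph{Differential Geometric Control Theory}, pages 181--191. Birkh\"auser, 1983.

\bibitem{CSS}
P.~Casau, R.~G. Sanfelice, and C.~Silvestre. Robust synergistic hybrid feedback. arXiv:2301.00158.

\bibitem{CLSS}
F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin. Asymptotic controllability implies feedback stabilization. \emph{IEEE Trans. Automat. Control}, 42(10):1394--1407, 1997.

\bibitem{VP}
Ch.~de la Vall\'ee Poussin. Sur l'\'equation diff\'erentielle lin\'eaire du second ordre. \emph{J. Math. Pures Appl.}, 8:125--144, 1929.

\bibitem{FLP}
M.~J. Fischer, N.~A. Lynch, and M.~S. Paterson. Impossibility of distributed consensus with one faulty process. \emph{J. ACM}, 32(2):374--382, 1985.

\bibitem{KS}
N.~N. Krasovskii and A.~I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.

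\bibitem{Lamport}
L.~Lamport. Buridan's principle. \emph{Found. Phys.}, 42(8):1056--1066, 2012.

\bibitem{LS}
Yu.~S. Ledyaev and E.~D. Sontag. A Lyapunov characterization of robust stabilization. \emph{Nonlinear Anal.}, 37:813--840, 1999.

\bibitem{LBT}
S.~Lunel, B.~Boyer, and J.-P. Talpin. Compositional proofs in differential dynamic logic. In \emph{ACSD}, 2017.

\bibitem{LMBT}
S.~Lunel, S.~Mitsch, B.~Boyer, and J.-P. Talpin. Parallel composition and modular verification of computer controlled systems in differential dynamic logic. In \emph{FM}, 2019.

\bibitem{MC}
M.~Mazo Jr. and M.~Cao. Asynchronous decentralized event-triggered control. arXiv:1206.6648, 2012.

\bibitem{MS}
D.~Monderer and L.~S. Shapley. Potential games. \emph{Games Econom. Behav.}, 14:124--143, 1996.

\bibitem{MMG}
A.~S. Morse, D.~Q. Mayne, and G.~C. Goodwin. Applications of hysteresis switching in parameter adaptive control. \emph{IEEE Trans. Automat. Control}, 37(9):1343--1354, 1992.

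\bibitem{Muller}
A.~M\"uller, S.~Mitsch, W.~Retschitzegger, W.~Schwinger, and A.~Platzer. Tactical contract composition for hybrid system component verification. \emph{STTT}, 20(6):615--643, 2018.

\bibitem{NM}
A.~Narkawicz and C.~Mu\~noz. State-based implicit coordination and applications. NASA technical publication, 2011.

\bibitem{NT}
D.~Ne\v{s}i\'c and A.~R. Teel. Input-output stability properties of networked control systems. \emph{IEEE Trans. Automat. Control}, 49(10):1650--1667, 2004.

\bibitem{NY}
D.~Novikov and S.~Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. \emph{Ann. Inst. Fourier}, 49(2):563--609, 1999.

\bibitem{Platzer18}
A.~Platzer. \emph{Logical Foundations of Cyber-Physical Systems}. Springer, 2018.

\bibitem{PQ}
A.~Platzer and L.~Qian. Differential equation inductive robustness axiomatization. arXiv:2606.18685, 2026.

\bibitem{PT}
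A.~Platzer and Y.~K. Tan. Differential equation axiomatization: The impressive power of differential ghosts. In \emph{LICS}, pages 819--828, 2018.

\bibitem{Prieur}
C.~Prieur. Asymptotic controllability and robust asymptotic stabilizability. \emph{SIAM J. Control Optim.}, 43(5):1888--1912, 2005.

\bibitem{PGT}
C.~Prieur, R.~Goebel, and A.~R. Teel. Hybrid feedback control and robust stabilization of nonlinear systems. \emph{IEEE Trans. Automat. Control}, 52(11):2103--2117, 2007.

\bibitem{Rifford}
L.~Rifford. Semiconcave control-Lyapunov functions and stabilizing feedbacks. \emph{SIAM J. Control Optim.}, 41(3):659--681, 2002.

\bibitem{SSL}
H.~Sinhmar, V.~Srivastava, and N.~E. Leonard. Neuromorphic decision dynamics for deadlock-free safe navigation in congested environments. arXiv:2610.33271, 2026.

\bibitem{Sontag}
E.~D. Sontag. Stability and stabilization: Discontinuities and the effect of disturbances. arXiv:math/9902026, 1999.

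\end{thebibliography}

\end{document}
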